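# Change Points with Shared Parameters: Exact Least Squares with Matching Quasi-Polynomial Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple change-point detection divides a series into segments and fits a model to each. When every coefficient may change, dynamic programming finds the least-squares segmentation in polynomial time. Many applications also involve coefficients common to all segments, such as a trend. For this *partial structural change model*, the standard algorithm has no guarantee of global optimality, and the complexity of exact fitting has remained open. This paper determines it. With $n$ observations, $k$ breaks and $p$ shared coefficients, the optimum can be computed in time $n^{O(p\log k)}$. Under the Exponential Time Hypothesis, this exponent is optimal up to an absolute constant for every $p$ and every $k$ above a constant multiple of $p^4$. Hardness does not require artificial regressors: fitting mean shifts plus one common linear trend to an equally spaced series has complexity $n^{\Theta(\log n)}$. We also show that relative error $\eta$ is attainable in time $(n/\eta)^{O(p)}$, again with an optimal order of exponent.

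## 1. Introduction

Least-squares segmentation is a basic tool for learning from nonstationary data. Its tractability rests on the fact that segments can be fitted separately, so the best segmentation is a shortest path in an acyclic graph (Bellman, 1961). This fails as soon as one parameter is shared. In econometrics, it is common for only some regression coefficients to break (Bai and Perron, 1998). In climatology, station moves produce mean shifts on top of a persistent trend (Lu et al., 2010). In both cases the best shared coefficient depends on the whole segmentation.

Bai and Perron (2003) point out this obstacle. They alternate between dynamic programming and regression, a procedure that can stop at a local optimum. Exhaustive search is exact but examines about $n^k$ segmentations. To our knowledge, neither a polynomial algorithm nor a hardness result was known, even for a single shared coefficient. We resolve the question as follows.

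- **Optimal lower bounds.** Under the Exponential Time Hypothesis (ETH), exact fitting requires time $n^{\Omega(p\log k)}$ once $k$ exceeds a constant multiple of $p^4$. For mean shifts plus a linear trend, where the series is the only data, it requires time $n^{\Omega(\log n)}$. These bounds apply to all algorithms and are our main result.
- **Matching exact algorithm.** The global optimum can be found in time $n^{O(p\log k)}$ for arbitrary regressors. For fixed $p$, the problem is therefore not NP-hard unless NP has quasi-polynomial algorithms.
- **Certified approximation.** Relative error $\eta$ is attainable in time $(n/\eta)^{O(p)}$, with no assumption on conditioning or on the range of the coefficients. Under ETH the exponent must be linear in $p$.

## 2. Related Work

Without shared parameters, exact dynamic programs are available for a given number of breaks (Bellman, 1961; Auger and Lawrence, 1989) and for a penalty per break (Jackson et al., 2005). Pruning makes them fast in practice (Killick et al., 2012; Maidstone et al., 2017; Runge et al., 2025). When segments are coupled, existing approaches include alternating minimization (Bai and Perron, 2003; Perron and Qu, 2006), genetic search (Lu et al., 2010) and mixed-integer programming (Narula et al., 2026). Grantham (2026) propagates exact cost envelopes for a broad family of models, including level shifts that preserve a slope. Our lower bound limits every exact method that covers the common-trend model.

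Our techniques are closest to those for parametric shortest paths. If arc lengths are affine in one parameter, the shortest path changes at most $n^{O(\log n)}$ times (Gusfield, 1980). This is tight (Carstensen, 1983; Mulmuley and Shah, 2001), even for planar graphs (Gajjar and Radhakrishnan, 2019). Barth et al. (2022) treat several parameters, and Nikolova et al. (2006) enumerate parametric paths to solve stochastic routing problems in quasi-polynomial time. Our exact algorithm applies a known principle from this area: follow all outcomes of a shallow parallel computation, and count them by sign patterns (Megiddo, 1983; Mulmuley, 1999).

A large number of parametric paths obstructs enumeration, but does not show that optimization is hard. From Mulmuley and Shah we take the idea of letting a path spell the digits of the parameter while it remembers only their running sum. We add two ingredients. The first is an identity that makes all consistent paths tie exactly once the parameter is optimized, so that they can carry a constraint satisfaction problem. The second embeds the resulting graph in a scalar time series.

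## 3. Problem Statement

We observe responses $y_t\in\mathbb R$ and regressors $x_t\in\mathbb R^p$ and $z_t$, for $t=1,\dots,n$. The dimension of $z_t$ is arbitrary. A *partition* is a set of cuts $P=\{t_1<\dots<t_k\}\subseteq\{1,\dots,n-1\}$. With $t_0=0$ and $t_{k+1}=n$, its segments are $(t_j,t_{j+1}]$. Its residual sum of squares is

$$
R(P)=\min_{\theta,\mu_0,\dots,\mu_k}\ \sum_{j=0}^{k}\ \sum_{t=t_j+1}^{t_{j+1}}\big(y_t-x_t^\top\theta-z_t^\top\mu_j\big)^2 .
$$

The vector $\theta$ is shared, while $\mu_j$ belongs to segment $j$. We study the constrained and penalized problems

$$
\min_{|P|=k}R(P) \tag{1}
$$

and

$$
\min_P\ R(P)+\beta|P|. \tag{2}
$$

The *trend model* is the case $p=1$, $x_t=t$, $z_t=1$. Inputs are rational numbers of at most $b$ bits, time is measured in bit operations, and logarithms have base 2. We assume $p\ge1$ and $k\ge2$.

## 4. Nested Optimization

For a segment $(s,t]$, define

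$$
C_{s,t}(\theta)=\min_\mu\sum_{i=s+1}^t\big(y_i-x_i^\top\theta-z_i^\top\mu\big)^2 .
$$

This is the squared norm of a projection of an affine function of $\theta$. It is therefore a polynomial of degree at most two, and its coefficients can be computed in polynomial time. Let $C_P$ be the sum of these polynomials over the segments of $P$. Problem (1) becomes

$$
\min_{\theta\in\mathbb R^p}\ \min_{|P|=k}C_P(\theta). \tag{3}
$$

The inner problem is a shortest path problem. The outer problem is nonconvex.

For the lower bound we eliminate $\theta$ first. Suppose $z_t=1$, and put $S_t=y_1+\dots+y_t$. Let $X$ have rows $x_t^\top$, and let $M_P$ be the projection that subtracts segment means. Set $A_P=X^\top M_PX$ and $g_P=X^\top M_Py$. Then

$$
R(P)=\|y\|^2-\Pi(P)-\Gamma(P), \tag{4}
$$

where

$$
\Pi(P)=\sum_{(s,t]}\frac{(S_t-S_s)^2}{t-s},\qquad \Gamma(P)=g_P^\top A_P^{+}g_P .
$$

The sum runs over the segments of $P$, and $A_P^+$ is the pseudoinverse. We call each summand of $\Pi$ the *profit* of its segment. All coupling between segments lies in $\Gamma$.

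## 5. Branching Method

For fixed $\theta$, the inner problem in (3) can be solved in $\lceil\log(k+1)\rceil$ rounds by repeatedly doubling the number of segments. Each round depends on $\theta$ only through comparisons between quadratic polynomials. We enumerate their possible outcomes using the following result.

**Fact 5.1** (Renegar, 1992; Basu et al., 2006, Chapter 13). *Given $m$ polynomials of degree at most two in $p$ variables, with rational coefficients of at most $b'$ bits, all sign vectors in $\{-,0,+\}^m$ that they realize on $\mathbb R^p$ can be listed in time $(2m)^{O(p)}\operatorname{poly}(b')$.*

A *table of order $r$* stores one partition $\mathcal T(s,t,j)$ of $(s,t]$ into $j$ segments, for every $s<t$ and $1\le j\le\min\{2^r,k+1,t-s\}$. There is exactly one table of order zero. For $2^r<j\le\min\{2^{r+1},k+1,t-s\}$, the *candidates* for the new entry $(s,t,j)$ are the concatenations

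$$
\mathcal T(s,u,2^r)\ \text{ followed by }\ \mathcal T(u,t,j-2^r), \tag{5}
$$

over all $u$ for which both entries exist.

> **Algorithm 1.**
>
> **Input:** the data and $k$. Start with a list containing the table of order zero.
>
> 1. For $r=0,\dots,\lceil\log(k+1)\rceil-1$, replace each table in the list by its extensions, obtained as follows.
>    - Form the cost differences between all pairs of candidates (5) for the same entry.
>    - List the sign vectors realized by this family of polynomials.
>    - For each sign vector, extend the table by choosing a cheapest candidate for every new entry.
> 2. For each final table and each $j\le k+1$, compute $R(\mathcal T(0,n,j))$ by linear least squares.
>
> **Output:** the best partition found for each $j$.

## 6. Theoretical Analysis

**Theorem 6.1** (Exact solution). *Algorithm 1 solves (1) in time $n^{O(p\log k)}$. With $k=n-1$, it solves (2) in time $n^{O(p\log n)}$. Both bounds omit a fixed polynomial in the input length.*

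**Definition 6.2.** A partition with $k$ cuts is *$\eta$-optimal* if its value of $R$ is at most $1+\eta$ times the optimum of (1).

**Theorem 6.3** (Approximation). *For $0<\eta\le1$, an $\eta$-optimal partition can be found in time $(n/\eta)^{O(p)}$ times a fixed polynomial in the input length.*

Both theorems are proved in Appendix B.

**Assumption 6.4** (ETH). There is $s>0$ such that 3-SAT on $N$ variables cannot be solved in time $O(2^{sN})$.

We use one standard consequence: for some $s_0>0$, 3-colorability of $N$-vertex graphs cannot be decided in time $O(2^{s_0N})$ (Impagliazzo et al., 2001).

**Theorem 6.5** (Lower bounds). *Under Assumption 6.4 there are absolute constants $c>0$ and $k_0$ for which the following hold. They hold even when $z_t=1$, and even when the running time may carry a factor polynomial in $b$.*

1. *In the trend model, neither (1) nor (2) can be solved in time $O(n^{c\log n})$.*
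2. *For every fixed $p$, neither (1) nor (2) can be solved in time $O(n^{cp\log n})$.*
3. *For every fixed $p$ and every fixed $k\ge k_0p^4$, problem (1) cannot be solved in time $O(n^{cp\log k})$.*
4. *For every fixed $p$, no algorithm that takes $\eta$ as input finds an $\eta$-optimal partition in time $O((n/\eta)^{cp})$.*

The proof is in Appendix A. The hard instances use numbers of $O(\log^2n)$ bits. The difficulty thus concerns exact or high-precision fitting, as it must by Theorem 6.3.

The graph construction in the proof also applies to risk-averse routing, where parametric enumeration takes quasi-polynomial time (Nikolova et al., 2006).

**Corollary 6.6.** *Consider acyclic graphs with $M$ arcs, each with a nonnegative rational mean and variance. Under Assumption 6.4, there is $c>0$ such that a source–sink path minimizing total mean plus the square root of total variance cannot be found in time $M^{c\log M}\operatorname{poly}(b)$.*

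## 7. Conclusion

Under ETH, adding one common linear trend to the mean-shift model raises the complexity of exact segmentation from polynomial to $n^{\Theta(\log n)}$. With $p$ shared coefficients and $k\ge k_0p^4$ breaks, the optimal exponent is $\Theta(p\log k)$. For fixed $p$, inverse-polynomial relative accuracy remains attainable in polynomial time. These are worst-case results. We do not determine the exponent for smaller $k$, or the complexity on random data.

## Impact Statement

This work is theoretical. It identifies which guarantees can be expected from segmentation software when some parameters are shared.

## References

- Auger, I. and Lawrence, C. (1989). Algorithms for the optimal identification of segment neighborhoods. *Bull. Math. Biol.* 51.
- Bai, J. and Perron, P. (1998). Estimating and testing linear models with multiple structural changes. *Econometrica* 66.
- Bai, J. and Perron, P. (2003). Computation and analysis of multiple structural change models. *J. Appl. Econometrics* 18.
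- Barth, F., Funke, S. and Proissl, C. (2022). An upper bound on the number of extreme shortest paths in arbitrary dimensions. *ESA*.
- Basu, S., Pollack, R. and Roy, M.-F. (2006). *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer.
- Bellman, R. (1961). On the approximation of curves by line segments using dynamic programming. *Commun. ACM* 4.
- Carstensen, P. (1983). *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*. PhD thesis, University of Michigan.
- Gajjar, K. and Radhakrishnan, J. (2019). Parametric shortest paths in planar graphs. *FOCS*.
- Grantham, M. (2026). GRACE: A general, exact changepoint calculus. arXiv:2609.28831.
- Gusfield, D. (1980). *Sensitivity Analysis for Combinatorial Optimization*. PhD thesis, UC Berkeley.
- Impagliazzo, R., Paturi, R. and Zane, F. (2001). Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63.
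- Jackson, B. et al. (2005). An algorithm for optimal partitioning of data on an interval. *IEEE Signal Process. Lett.* 12.
- Killick, R., Fearnhead, P. and Eckley, I. (2012). Optimal detection of changepoints with a linear computational cost. *JASA* 107.
- Lu, Q., Lund, R. and Lee, T. (2010). An MDL approach to the climate segmentation problem. *Ann. Appl. Stat.* 4.
- Maidstone, R., Hocking, T., Rigaill, G. and Fearnhead, P. (2017). On optimal multiple changepoint algorithms for large data. *Stat. Comput.* 27.
- Megiddo, N. (1983). Applying parallel computation algorithms in the design of serial algorithms. *J. ACM* 30.
- Mulmuley, K. (1999). Lower bounds in a parallel model without bit operations. *SIAM J. Comput.* 28.
- Mulmuley, K. and Shah, P. (2001). A lower bound for the shortest path problem. *J. Comput. Syst. Sci.* 63.
- Narula, A., Dey, S. and Xie, Y. (2026). Change-point detection via piecewise linear fitting using MIP. arXiv:2602.11947.
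- Nikolova, E., Kelner, J., Brand, M. and Mitzenmacher, M. (2006). Stochastic shortest paths via quasi-convex maximization. *ESA*.
- Perron, P. and Qu, Z. (2006). Estimating restricted structural change models. *J. Econometrics* 134.
- Renegar, J. (1992). On the computational complexity and geometry of the first-order theory of the reals. *J. Symbolic Comput.* 13.
- Runge, V., Truong, C. and Querné, S. (2025). DUST: A duality-based pruning method for exact multiple change-point detection. arXiv:2507.02467.

## Appendix A. Complete Proof of Theorem 6.5

We give two definitions and five lemmas, and then prove the theorem. Lemmas A.3 and A.4 turn a constraint system into a path problem. Lemma A.5 prepares the graph for the trend model. Lemmas A.6 and A.7 construct the series and the regressors.

**Definition A.1.** A *$(p,h,q)$-system* has variables $(r,j)\in\{1,\dots,p\}\times\{1,\dots,h\}$ with values in $\{0,\dots,q-1\}$. For each ordered pair of variables, equal or not, it specifies a set of allowed pairs of values. It is *satisfiable* if some assignment makes every pair allowed.

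**Definition A.2.** A *layered graph* has vertex layers $0,\dots,K$, with a single source in layer $0$ and a single sink in layer $K$. Arcs of layer $i$ go from vertex layer $i-1$ to vertex layer $i$, and parallel arcs are allowed. Each arc $e$ has weights $c_e\in\mathbb Q$ and $w_e\in\mathbb Q^p$, with $|c_e|\le2$ and $\|w_e\|\le1$. For an arc set $F$, write $c(F)$ and $w(F)$ for the sums of these weights. A *path* always runs from source to sink.

A *layout* gives each arc a nonnegative integer *slot* $\pi(e)$, with distinct slots within each layer. It is *balanced* if the first and last layers each contain one arc and, for $j=1,2,3$, the sum

$$
\sum_{i=1}^{K-1}\big(\pi(e_{i+1})-\pi(e_i)\big)^j
$$

is the same for all paths $e_1,\dots,e_K$.

### A.1. From constraints to paths

Set

$$
L=2^h,\qquad \varepsilon=\frac1{10L^3q^2}.
$$

A position $g\in\{1,\dots,L-1\}$ has *level* $\lambda(g)=i$ if it is an odd multiple of $2^{i-1}$. Let $G_i$ be the set of positions of level $i$, so that $|G_i|=2^{h-i}$. A word $d\in\{0,\dots,q-1\}^{L-1}$ is *consistent* if it is constant on each $G_i$. Define

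$$
W(d)=\sum_g\varepsilon^{\lambda(g)}d_g .
$$

For a consistent word with value $\delta_i$ on $G_i$, we have $W(d)=\varepsilon^h\sum_i(2/\varepsilon)^{h-i}\delta_i$. Since $2/\varepsilon$ is an integer larger than $q$, distinct consistent words satisfy

$$
|W(d)-W(d')|\ge\varepsilon^h. \tag{6}
$$

The next lemma computes $W(d)^2$ on consistent words while remembering only a small running sum.

**Lemma A.3.** *There are rational coefficients $a_g,\kappa_g$ such that*

$$
Q(d)=\sum_g\Big(a_gd_g^2+\kappa_gd_g\sum_{f<g}d_f\Big) \tag{7}
$$

*equals $W(d)^2$ when $d$ is consistent, and is at least $W(d)^2+\varepsilon^{2h}/2$ otherwise. Each summand of (7) has absolute value at most 1. The coefficients have $O(h\log(Lq))$ bits and are computable in time $(Lq)^{O(1)}$.*

*Proof.* We define the coefficients for $i=h,h-1,\dots,1$ in turn. The positions of level above $i$ are the multiples $f$ of $2^i$. For these positions put

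$$
U_i(f)=2|G_i|\,\varepsilon^{i+\lambda(f)}-\kappa_f\,f/2^i,
$$

and put $U_i(0)=U_i(L)=0$. For $g\in G_i$, let

$$
\kappa_g=U_i(g-2^{i-1})-U_i(g+2^{i-1}).
$$

Then set

$$
s_i=\sum_{f,g\in G_i,\ f<g}\kappa_g,\qquad a_g=|G_i|\varepsilon^{2i}-\frac{s_i}{|G_i|}\quad(g\in G_i).
$$

Suppose $\lambda(f)>i$. Exactly $f/2^i$ elements of $G_i$ precede $f$. The sum of $\kappa_g$ over the remaining elements of $G_i$ telescopes to $U_i(f)$. Hence

$$
\sum_{g\in G_i}\Big(\kappa_{\max(f,g)}-2\varepsilon^{i+\lambda(f)}\Big)=0. \tag{8}
$$

Next we show by downward induction that $|\kappa_g|\le4L\varepsilon^{2i+1}$ on $G_i$. At level $h$ the coefficient is zero. At level $i$, the induction hypothesis gives

$$
|U_i(f)|\le L\varepsilon^{2i+1}+2L^2\varepsilon^{2i+3}\le2L\varepsilon^{2i+1},
$$

which proves the claim. In particular, $|s_i|\le2L^3\varepsilon^{2i+1}$.

Now group the monomials of $Q-W^2$ by the smaller level of their two positions. This gives

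$$
Q(d)-W(d)^2=\sum_{i=1}^h\Big[\varepsilon^{2i}\sum_{f,g\in G_i,\ f<g}(d_f-d_g)^2+E_i(d)\Big], \tag{9}
$$

where

$$
\begin{aligned}
E_i(d)={}&\sum_{f,g\in G_i,\ f<g}\kappa_gd_fd_g-\frac{s_i}{|G_i|}\sum_{g\in G_i}d_g^2\\
&+\sum_{f:\,\lambda(f)>i}d_f\sum_{g\in G_i}\Big(\kappa_{\max(f,g)}-2\varepsilon^{i+\lambda(f)}\Big)d_g .
\end{aligned}
$$

If $d$ is constant on $G_i$, the first two terms of $E_i$ cancel and the third vanishes by (8). The $i$th bracket in (9) is then zero.

In general, $E_i$ contains at most $L^2/2$ products of distinct positions, each with coefficient at most $6L\varepsilon^{2i+1}$ in absolute value. Therefore

$$
|E_i(d)|\le3L^3q^2\varepsilon^{2i+1}+|s_i|q^2\le5L^3q^2\varepsilon^{2i+1}=\varepsilon^{2i}/2 .
$$

So if $d$ is not constant on $G_i$, the $i$th bracket is at least $\varepsilon^{2i}/2$. This proves both claims about $Q$.

Each summand of (7) is at most $(L\varepsilon^2+2L^3\varepsilon^3+4L^2\varepsilon^3)q^2\le1$ in absolute value. All coefficients are integer multiples of $\varepsilon^{2h}/L$, which gives the bounds on bit length and time. ∎

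**Lemma A.4.** *From a $(p,h,q)$-system one can construct, in time $(pLq)^{O(1)}$, a layered graph with $K=2p^2h^2(L-1)$ and the following properties.*

- *Every path $F$ satisfies $c(F)\ge\|w(F)\|^2$.*
- *If the system is satisfiable, some path attains equality.*
- *Otherwise every path satisfies $c(F)-\|w(F)\|^2\ge\gamma$, where $\gamma=\varepsilon^{2h}/(4ph^2)$.*

*The weights have $O(h\log(pLq))$ bits, and each $w_e$ has nonnegative entries.*

*Proof.* A *block of type $r$* consists of $L-1$ consecutive layers in which a path chooses a word $d$, one letter per arc. For every ordered pair of variables $((r,j),(r',j'))$, use a block of type $r$ followed by a block of type $r'$. Concatenate all these blocks. Each type occurs $m=2ph^2$ times.

A vertex records two numbers. One is the sum of the letters already chosen in the current block. The other is a stored letter: in the first block of a pair, the path stores its letter at position $2^{j-1}$. At position $2^{j'-1}$ of the second block, an arc is *violating* if the stored letter and the chosen letter do not form an allowed pair. Keep only reachable vertices, and merge the last vertex layer into one sink. Each layer has at most $Lq^3$ arcs, and paths correspond to arbitrary choices of one word per block.

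An arc that chooses $d_g$ in a block of type $r$ has weights

$$
c_e=\frac1m\Big(a_gd_g^2+\kappa_gd_g\sum_{f<g}d_f\Big)+\mathbf 1\{e\text{ is violating}\},\qquad
w_e=\frac{\varepsilon^{\lambda(g)}d_g}{m}\,\mathbf e_r ,
$$

where $\mathbf e_r$ is the $r$th unit vector. For a path $F$,

$$
c(F)-\|w(F)\|^2=\frac1m\sum_{\text{blocks}}\big(Q(d)-W(d)^2\big)+\sum_{r=1}^pV_r+\#\{\text{violating arcs of }F\}. \tag{10}
$$

Here $V_r$ is the variance of $W(d)$ under the uniform distribution on the $m$ blocks of type $r$. All three terms are nonnegative.

Given a satisfying assignment, use in every block of type $r$ the consistent word whose value on $G_j$ is that of variable $(r,j)$. Then (10) is zero.

Conversely, suppose (10) is below $\gamma=\varepsilon^{2h}/(2m)$. By Lemma A.3, every word is consistent. If two words of type $r$ differed, (6) would give $V_r\ge\varepsilon^{2h}/(2m)$. The words therefore define a single assignment. No arc is violating, so this assignment satisfies the system. ∎

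**Lemma A.5.** *A layered graph with at most $D$ vertices and at most $D$ arcs can be converted in polynomial time into a layered graph with $O(D^3)$ arcs and a balanced layout with slots at most $2D+1$. Paths correspond bijectively and keep their values of $c$ and $w$.*

*Proof.* Give the vertices distinct odd numbers below $2D$, and identify each vertex with its number. Replace vertex $v$ by a single arc with slot $v$ and zero weights.

Put $\Lambda=12D^2$. Let the $j$th original arc go from $u$ to $v$, and set

$$
f=2j,\qquad r=\Lambda-(f-u)^2-(f-v)^2-v^2\in[0,\Lambda].
$$

Replace this arc by a chain of $4D+2\Lambda+1$ arcs. The first carries the original weights and the others have zero weights. Every arc of the chain has slot $f$, with these exceptions:

- positions $4j-2,\ 4j-1,\ 4j$ have slots $u,\ 0,\ v$;
- the $r$ positions $4D+2,\ 4D+4,\dots,4D+2r$ have slot $f+1$.

At each of the first $4D$ positions, at most one chain leaves its positive even slot, and it moves to an odd slot or to zero. At later positions, chain $j$ stays in $\{2j,2j+1\}$. Slots within a layer are therefore distinct.

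Between the arc replacing $u$ and the arc replacing $v$, the nonzero slot differences are $\pm(f-u)$, $\pm(f-v)$, $-u$, $v$, and $r$ pairs $\pm1$. Their first, second and third power sums are

$$
v-u,\qquad 2\Lambda+u^2-v^2,\qquad v^3-u^3 .
$$

Along any path, these telescope to values that do not depend on the path. ∎

### A.2. From paths to a time series

Fix a layered graph with a layout. Let $B\ge100$ be an integer bounding $p$, the number of vertices, the number of arcs and all slots. Put

$$
\tau=B^5,\qquad n=B^{25}.
$$

The construction uses a large integer $H$, fixed at the end. We write $O^*(f)$ for a quantity of norm at most $n^Cf$, with $C$ an absolute constant. These bounds are uniform over partitions and over all $H$ exceeding a fixed power of $n$.

Number the vertices by distinct integers in $\{1,\dots,B\}$. Give vertex $v$ of layer $i$ the slope $\phi_v=(-1)^i(\tau+v)$. Set $o_i=2i\tau$ for $0\le i<K$, and $o_K=n$. For an arc $e=(u,v)$ of layer $i$, define

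$$
\begin{aligned}
T_e&=(2i-1)\tau+100\pi(e),\\
\ell_e^-&=T_e-o_{i-1}, & \ell_e^+&=o_i-T_e-6,\\
S_e^-&=\ell_e^-\phi_u, & S_e^+&=-(2i\tau-T_e-6)\phi_v,\\
I_e&=(S_e^-)^2/\ell_e^-, & J_e&=(S_e^+)^2/\ell_e^+ .
\end{aligned}
$$

For $i<K$ we have $S_e^+=-\ell_e^+\phi_v$. In every layer,

$$
|S_e^\pm-(-1)^{i-1}\tau^2|\le203B\tau,\qquad |S_e^\pm|\le2\tau^2,\qquad I_e\ge\tau^3. \tag{11}
$$

Let $A\in[8B,n^3]$ and $\alpha_e=O^*(1)$ be rational parameters, to be chosen in Lemma A.7. We specify $y$ through its partial sums. For each arc $e$, set

| $t$ | $T_e$ | $T_e+1$ | $T_e+3$ | $T_e+5$ | $T_e+6$ |
|---|---|---|---|---|---|
| $S_t$ | $S_e^-$ | $\alpha_e+H_e$ | $-S_e^--S_e^+-2\alpha_e$ | $\alpha_e-H_e$ | $S_e^+$ |

All other partial sums are zero. In particular, $S_0=S_n=0$ and $\sum_tS_t=0$.

To define $H_e$, write $\Delta_e=S_e^+-S_e^-$ and put

$$
\rho_e=1-I_e-J_e-\frac{c_e}{A}+\frac{\Delta_e^2}{3}-(\alpha_e-S_e^-)^2-(S_e^+-\alpha_e)^2,
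$$

$$
H_e=H-\frac{\Delta_e}{3}+\frac{\rho_e}{6H}.
$$

The *cuts of $e$* are $T_e,\ T_e+1,\ T_e+5,\ T_e+6$. The three segments between them have total profit

$$
(\alpha_e+H_e-S_e^-)^2+H_e^2+(S_e^+-\alpha_e+H_e)^2
=3H^2+1-I_e-J_e-\frac{c_e}{A}+\frac{\rho_e^2}{12H^2}. \tag{12}
$$

For an arc set $F$, let $P_F$ consist of the cuts of its arcs. Partitions of this form are called *regular*. Finally, set $\beta=3H^2/4$.

**Lemma A.6.** *The quantity $\Pi(P)-\beta|P|$ is*

1. *equal to $K-c(F)/A+O^*(1/H)$ if $P=P_F$ and $F$ is a path;*
2. *at most $K-3/4+O^*(1/H)$ for every other regular partition;*
3. *at most $-H^2/5+O^*(H)$ if $P$ is not regular.*

*Moreover, $\|y\|^2\le4BH^2+O^*(H)$.*

*Proof.* Let $\sigma_t$ equal $1$ at the times $T_e+1$, equal $-1$ at the times $T_e+5$, and vanish elsewhere. Call the times with $\sigma_t\ne0$ *peaks*. Since $S_t=H\sigma_t+O^*(1)$, the bound on $\|y\|^2$ follows. We also get

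$$
\Pi(P)-\beta|P|=H^2\Psi(P)+O^*(H),\qquad
\Psi(P)=\sum_{(s,t]}\frac{(\sigma_t-\sigma_s)^2}{t-s}-\frac34|P| .
$$

*Partitions that are not regular.* The *zone* of $e$ consists of the times at distance less than 50 from $T_e+3$. Zones are disjoint and contain neither $0$ nor $n$. Charge to a zone the terms of $\Psi$ for its cuts and for the segments with both ends in it.

Any other segment with a peak at one of its ends has length at least 48. Its term is at most $2(\sigma_s^2+\sigma_t^2)/48$, so we bound it by charging $1/24$ to each end that is a peak. Each cut outside all zones contributes $-3/4$. There are three cases for a zone.

- **Neither peak is cut.** The charge is $-3/4$ per cut.
- **One peak is cut.** On each side of that peak, consider the adjacent segment, together with the cut at its other end if that cut lies in the zone. Each side contributes at most $\max\{1-3/4,\,1/24\}=1/4$. The charge is at most $1/2-3/4=-1/4$.
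- **Both peaks are cut.** These two cuts contribute $-3/2$. Each outer side contributes $1/4$ if the time next to the peak is cut, and at most $1/24$ otherwise. The part between the peaks contributes $1$ with no cut, at most $4/3-3/4$ with one cut, and at most $2-3/2$ with more. Every further cut contributes $-3/4$.

Thus a zone has charge zero if it contains no cuts or exactly the cuts of its arc. Otherwise its charge is at most $-5/24$. Hence $\Psi(P)\le-1/5$ unless $P$ is regular, which proves part 3.

*Regular partitions.* List the arcs of $F$ in time order. By (12), each arc contributes

$$
1-I_e-J_e-c_e/A+O^*(1/H)
$$

after paying for its four cuts. It remains to add the profits of the connecting segments.

The segment before the first arc $e$ has profit at most $I_e$, with equality if $e$ is in layer 1. The segment after the last arc $e$ has profit at most $J_e$, with equality if $e$ is in layer $K$. Now let $e,e'$ be successive arcs of $F$.

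- **Same layer.** By (11), the profit is at most $(406B\tau)^2\le\tau^3-2\le J_e+I_{e'}-2$.
- **Different layers.** The segment has length at least $\ell_e^++\ell_{e'}^-$. By Cauchy–Schwarz, its profit is at most $J_e+I_{e'}$.
- **Consecutive layers.** More precisely, if $e$ has head $v$ and $e'$ has tail $u$, the profit equals
$$
J_e+I_{e'}-\frac{\ell_e^+\ell_{e'}^-}{\ell_e^++\ell_{e'}^-}(\phi_v-\phi_u)^2 .
$$
The subtracted term is zero if $u=v$, and at least 1 otherwise.

For a path, all the $I_e$ and $J_e$ cancel, which proves part 1.

In general, suppose $F$ meets $r$ layers and has $r'$ mismatches between consecutive layers. Apart from $-c(F)/A$ and the error term, the total is at most $|F|-2(|F|-r)-r'$. This is at most $K-1$ unless $|F|=r=K$ and $r'=0$, that is, unless $F$ is a path. Since $|c(F)|/A\le2B/A\le1/4$, part 2 follows. ∎

**Lemma A.7.** *One can choose $A$, the $\alpha_e$ and regressors $x_t\in\mathbb Q^p$ so that*

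- *(a) $\Gamma(P_F)=\|w(F)\|^2/A+O^*(1/H)$ for every path $F$;*
- *(b) $\Gamma(P)\le1/4+O^*(1/H)$ for every regular $P$;*
- *(c) $\Gamma(P)\le H^2/10+O^*(H)$ whenever $|P|\le6B$.*

*If $p=1$ and the layout is balanced, one can take $x_t=t$.*

*Proof.* **General regressors.** Take $\alpha_e=0$ and $A=4B^2$. Let $x_t=\Xi_t-\Xi_{t-1}$, where $\Xi$ is defined as follows. For every arc,

$$
\Xi_{T_e+1}=\xi_e,\qquad \Xi_{T_e+2}=2\xi_e,\qquad \xi_e=-\frac{2w_e}{3H}.
$$

Among the times $2K\tau+3j$ with $1\le j\le2pB^2$, assign $2B^2$ to each coordinate $r$, and set $\Xi_t=\mathbf e_r$ there. Call these the *calibration times*. Elsewhere $\Xi_t=0$. We have

$$
g_P=\sum_tx_ty_t-\sum_{(s,t]}\frac{(\Xi_t-\Xi_s)(S_t-S_s)}{t-s}, \tag{13}
$$

$$
A_P=\sum_tx_tx_t^\top-\sum_{(s,t]}\frac{(\Xi_t-\Xi_s)(\Xi_t-\Xi_s)^\top}{t-s}.
$$

At times $T_e+1,T_e+2,T_e+3$, the regressors are $\xi_e,\xi_e,-2\xi_e$, and the responses are $H,-H,0$ up to $O^*(1)$. The responses vanish after time $2K\tau$. Hence $\sum_tx_ty_t=O^*(1/H)$.

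In a regular partition $P_F$, each $e\in F$ contributes $H\xi_e+H\xi_e/2+O^*(1/H)$ to the second sum in (13). The connecting segments contribute zero. Thus

$$
g_{P_F}=w(F)+O^*(1/H),\qquad A_{P_F}=A\,\mathrm{Id}+O^*(1/H^2).
$$

Since $\|w(F)\|\le B$, this proves (a) and (b).

For (c), note that a calibration time $t$ has $(x_t,x_{t+1})=(\mathbf e_r,-\mathbf e_r)$. If $t$ is not cut, these two observations contribute at least $2\theta_r^2$ to $\theta^\top A_P\theta$. At least $2B^2-6B\ge B^2$ calibration times per coordinate are uncut, so $A_P\succeq2B^2\,\mathrm{Id}$.

At most one segment has one end at a calibration time and a nonzero value of $S$ at its other end. Every other term of the second sum in (13) is $O^*(1)$. Therefore $\|g_P\|\le H+O^*(1)$, and (c) follows.

**The trend.** Let $x_t=t$. Writing $\ell$ for a segment length, we have

$$
A_P=\sum_{\text{segments}}\frac{\ell^3-\ell}{12}.
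$$

Let $\widehat S$ be the linear interpolation of $S$ at the points of $P\cup\{0,n\}$. Summation by parts gives $g_P=\sum_t(\widehat S_t-S_t)$. Since $\sum_tS_t=0$ and $S_0=S_n=0$,

$$
g_P=\sum_{(s,t]}(t-s)\frac{S_s+S_t}{2}. \tag{14}
$$

Consider the partition of a path $e_1,\dots,e_K$. Its first and last segments have fixed lengths. Each arc contributes segments of lengths $1,4,1$. The remaining segments have lengths $2\tau-6+100(\pi(e_{i+1})-\pi(e_i))$. Because the layout is balanced, $A_{P_F}$ is the same for all paths $F$. Let $A$ be this value, which depends only on the layout.

Every regular partition has a last segment of length at least $n/2$, and hence has $A_P\ge n^3/100$. In particular, $A\in[8B,n^3]$.

Choose $\alpha_e$ to solve

$$
5\alpha_e+\frac{(\ell_e^-+1)S_e^-+(\ell_e^++1)S_e^+}{2}=w_e .
$$

By (11), $|5\alpha_e|\le1+n\tau^2$. The three segments of $e$ contribute $5\alpha_e+(S_e^-+S_e^+)/2$ to (14).

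Along a path, $\widehat S$ vanishes at every $o_i$, because the two ends of each connecting segment between arcs lie on the same line through $(o_i,0)$. The connecting segments therefore contribute $(\ell_e^-S_e^-+\ell_e^+S_e^+)/2$ per arc. It follows that $g_{P_F}=w(F)$, which proves (a).

For any regular partition, the three segments of each selected arc contribute at most $2n\tau^2$ in absolute value to (14). All connecting segments together contribute at most $2n\tau^2$. Thus $|g_P|\le3Bn\tau^2$, and

$$
\Gamma(P)\le\frac{900B^2\tau^4}{n}=\frac{900}{B^3}\le\frac14 .
$$

This proves (b).

Finally, if $|P|\le6B$, convexity of $\ell\mapsto\ell^3$ gives

$$
A_P\ge\frac{n^3/(7B)^2-n}{12}\ge\frac{n^3}{600B^2}.
$$

By (14), $|g_P|\le n(H+O^*(1))$. Since $600B^2/n\le1/10$, (c) follows. ∎

### A.3. Proof of the theorem

**The reduction.** Start from a $(p,h,q)$-system and apply Lemma A.4. For the trend model, also apply Lemma A.5. Otherwise, number the arcs to obtain a layout. Construct the series and regressors as above, so that $n=(pLq)^{O(1)}$. By (4), the quantity

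$$
\Phi(P)=\|y\|^2-R(P)-\beta|P|
$$

equals $\Pi(P)-\beta|P|+\Gamma(P)$.

Take $H=\lceil n^{C_1}/\gamma\rceil$ for a sufficiently large absolute constant $C_1$. Then the combined $O^*(1/H)$ errors are below $\gamma/(4A)$, and the combined $O^*(H)$ errors are below $H^2/20$. Lemmas A.6 and A.7 give the following.

- If $|P|>6B$, then $\beta|P|>\|y\|^2$, so $\Phi(P)<0$.
- If $|P|\le6B$ and $P$ is not regular, then $\Phi(P)<0$.
- If $P$ is regular but does not come from a path, then $\Phi(P)\le K-1/2+\gamma/(4A)$.
- If $F$ is a path, then $\Phi(P_F)$ is within $\gamma/(4A)$ of $K-(c(F)-\|w(F)\|^2)/A$.

Since $\gamma/A\le1/2$, Lemma A.4 yields

$$
\begin{aligned}
\text{satisfiable}&\ \Longrightarrow\ \Phi(P)\ge K-\frac{\gamma}{4A}\ \text{ for some $P$ with $|P|=4K$},\\
\text{unsatisfiable}&\ \Longrightarrow\ \Phi(P)\le K-\frac{3\gamma}{4A}\ \text{ for every $P$}.
\end{aligned} \tag{15}
$$

So solving (2), or solving (1) with $k=4K$, decides the system. All numbers have $O(h\log n)$ bits, and $h\le\log n$. Constructing the instance and evaluating a returned partition take time $n^{O(1)}$.

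Now take a graph on $N$ vertices. Divide its vertices into $ph$ groups of size at most $\lceil N/(ph)\rceil$. Use one variable per group, whose $q=3^{\lceil N/(ph)\rceil}$ values encode the colorings of that group. Allow exactly those pairs of values that create no monochromatic edge. This system is satisfiable if and only if the graph is 3-colorable.

Below, all implicit constants are absolute, and $N$ is large relative to the fixed parameters. Factors polynomial in $b$ are polynomial in $N$.

**Parts 1 and 2.** Choose $h=\lceil\sqrt{N/p}\rceil$. Then $q\le3^h$, so $\log n=O(h)$ and $p\log^2n=O(N)$. An algorithm running in time $O(n^{cp\log n})$ would decide 3-colorability in time $2^{O(cN)+o(N)}$. For small enough $c$, this contradicts Assumption 6.4. Taking $p=1$ with the balanced layout gives part 1.

**Part 4.** Use the same parameters and set $\eta=\gamma/(4A\|y\|^2)$. Since $R(P)\le\|y\|^2$, an $\eta$-optimal partition has additive error at most $\gamma/(4A)$. It therefore distinguishes the two cases of (15). We have $\log(n/\eta)=O(h^2)$, so $(n/\eta)^{cp}=2^{O(cN)}$. This gives the same contradiction.

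**Part 3.** Choose $h=\lfloor(\log k)/4\rfloor$. If $k_0\ge256$, the graph of Lemma A.4 satisfies

$$
4K\le8p^2h^22^h\le16p^24^h\le16p^2\sqrt k\le k .
$$

Append layers consisting of one arc with zero weights until $K=\lfloor k/4\rfloor$, and then construct the series.

Let $r=k-4K\le3$. Prepend $r$ observations with shared regressors zero and responses $rY,\dots,2Y,Y$, where $Y=2\lceil\|y\|\rceil$. The original series starts with $x_1=0$ and $y_1=0$. So omitting any of the first $r$ cuts costs at least $Y^2/2>\|y\|^2$. These cuts are therefore forced, and exactly $4K$ cuts remain for the original series.

For large $N$ we have $q\ge k$, so $n=2^{O(N/(ph))}$. Since $\log k=O(h)$, an algorithm running in time $O(n^{cp\log k})$ would decide 3-colorability in time

$$
2^{O(cN)}+2^{O(N/(ph))}.
$$

For small enough $c$ and large enough $k_0$, this is $O(2^{s_0N})$, a contradiction. ∎

## Appendix B. Proofs of Theorems 6.1 and 6.3

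**Theorem 6.1.** A table generates $O(n^5)$ cost differences. Each is a quadratic whose coefficients have polynomial bit length. By Fact 5.1, a table has $n^{O(p)}$ extensions, and they can be computed in time $n^{O(p)}$ times a polynomial in the input length. There are $\lceil\log(k+1)\rceil$ rounds, which gives the running time.

Fix $j\le k+1$. Let $P^*$ minimize $R$ among partitions with $j$ segments, and let $\theta^*$ be its fitted shared coefficient. In each round, follow the extension given by the sign vector at $\theta^*$.

We claim that every entry of these tables is optimal at $\theta^*$. This is clear at order zero. For the induction step, split an optimal partition after its first $2^r$ segments, and replace both parts by the stored entries. The result is a candidate (5) whose cost at $\theta^*$ is no larger. This proves the claim.

The final entry $P=\mathcal T(0,n,j)$ therefore satisfies

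$$
R(P)\le C_P(\theta^*)\le C_{P^*}(\theta^*)=R(P^*).
$$

So the output is optimal for every $j$. To solve (2), take $k=n-1$ and minimize over $j$ after adding the penalty. ∎

**Theorem 6.3.** We use the standard device of rounding relative to the largest term. Write $C_e$ for the cost polynomial of a segment $e$, and put $J=\lceil(k+1)/\eta\rceil$. List the sign vectors of

$$
J\,C_e-j\,C_f,\qquad 0\le j\le J,
$$

over all segments $e,f$. For each sign vector and each $f$, let $u_e$ be the least $j$ for which the sign of $JC_e-jC_f$ is nonpositive. Set $u_e=\infty$ if there is none. By dynamic programming, find a partition with $k+1$ segments minimizing $\sum_eu_e$. Return the partition with the smallest $R$ among all those found. Fact 5.1 gives the running time.

Let $(P^*,\theta^*)$ be optimal. Consider the sign vector at $\theta^*$, and let $f$ be the most expensive segment of $P^*$ at $\theta^*$. Put $\delta=C_f(\theta^*)/J$.

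Whenever $u_e$ is finite, $C_e(\theta^*)\le\delta u_e\le C_e(\theta^*)+\delta$. Moreover, $u_e$ is finite on every segment of $P^*$. The partition $P$ found for this sign vector and this $f$ satisfies

$$
R(P)\le C_P(\theta^*)\le\delta\sum_{e\text{ in }P}u_e\le\delta\sum_{e\text{ in }P^*}u_e\le R(P^*)+(k+1)\delta\le(1+\eta)R(P^*).
$$

∎

## Appendix C. Proof of Corollary 6.6

Take the graph of Lemma A.4 with $p=1$. Let $D(v)$ be the least $c$-length from the source to $v$. Every path has $c(F)\ge0$, so $D(\text{sink})\ge0$.

Give the arc $e=(u,v)$ mean $1-w_e$ and variance $c_e+D(u)-D(v)$. Add $D(\text{sink})$ to the variance of each arc in the first layer. All means and variances are nonnegative.

A path $F$ has total mean $K-w(F)$ and total variance $c(F)$. Since $w(F)\ge0$, its objective satisfies

$$
K-w(F)+\sqrt{c(F)}\ge K,
$$

with equality exactly when $c(F)=w(F)^2$. An optimal path therefore decides the system.

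For 3-colorability with $h=\lceil\sqrt N\rceil$, the graph has $M=2^{O(\sqrt N)}$ arcs, so $M^{c\log M}=2^{O(cN)}$. For small enough $c$, this contradicts Assumption 6.4. ∎
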